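# Convexity of Probabilistic Occupied Sets under Dependent Drift Switching and Gaussian Noise: A Zero-Free Criterion and a Dichotomy for Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when the probabilistic keep-out sets of a randomly switched obstacle are convex. The obstacle is a translating convex body with linear dynamics and Gaussian noise, and the mode affects only its drift. After $N$ switches its state is a mixture of exponentially many Gaussians. We determine how much accumulated noise makes this mixture log-concave, for all drift contributions of norm at most one and in every dimension. For a fixed irreducible Markov chain on at least two modes, started with full support, the required variance is $\Theta(\log N)$ if every transition is allowed, and $\Theta(N^2)$ if even one is forbidden. The upper bound follows from a criterion that needs no Markov property. If the exponentially tilted characteristic functions of the switching law have no zeros in a fixed cube, then for a fixed number of modes variance $O(\sqrt{N\log N})$ suffices. Under an additional non-degeneracy condition, $O(\log N)$ suffices. For such laws and integrator-type dynamics with bounded drifts, the keep-out sets are convex at every risk level at all sufficiently long horizons.

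**Keywords:** stochastic reachability; obstacle avoidance; Markov jump systems; log-concavity; zero-free regions

## 1 Introduction

Motion planners commonly enforce a bound on collision probability by avoiding a keep-out set, the set of points that an obstacle occupies with probability at least $\alpha$. Convexity of this set matters because a convex set can be excluded by one separating hyperplane.

Vinod and Oishi [1] proved that keep-out sets are convex for a convex obstacle with affine dynamics and log-concave noise. For Markov-switched dynamics they noted that they had no sufficient condition for convexity, since a mixture of log-concave laws need not be log-concave. They therefore cover the keep-out set by one convex set per mode sequence, and this cover grows exponentially with the horizon. This paper asks which switching laws make the keep-out set itself convex.

Three lines of work bear on the question. The first is the creation of log-concavity by smoothing. A law supported in a ball becomes log-concave once the added Gaussian variance exceeds the squared radius [2]; see also [3]. For $N$ bounded switches this requires variance of order $N^2$, whereas an integrator accumulates variance of order $N$. Log-concavity of high convolution powers on the integers was studied in [4].

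The second concerns product laws reweighted by a Gaussian factor, which arise here as posteriors of the modes. Anari, Koehler and Vuong [5] and Mikulincer and Sohn [6] analyze the rank-one case, the latter by Stein's method. Guo, Spielman and Zhang [7] use an Ising measure for subgaussian vector balancing. Our subject is dependence between the modes.

The third concerns zero-free generating functions. Zero-freeness implies central limit theorems [8] and bounds on influences [9, 10]. Neither conclusion gives log-concavity, which is a pointwise statement extending into the far tails.

The main contributions of this paper are:

1. a dimension-free theorem that zero-freeness of the switching law implies log-concavity of Gaussian-smoothed sums of bounded mode-dependent vectors (Theorem 1),
2. convexity of all keep-out sets of a convex obstacle with switched drift and Gaussian noise, when the switching law is zero-free and each switch is small relative to the accumulated noise (Theorem 2 and Corollary 1), and
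3. the order of the worst-case noise threshold for every finite irreducible Markov chain started with full support (Theorem 3).

The state matrix and noise gain must be independent of the mode, so the unicycle of [1] is not covered. Proposition 2 shows that the conclusion can fail at every horizon when the noise gain switches.

The proof approximates the gradient of the negative log-density by the mean of a contracting recursion in $\mathbb C^n$, and shows that this mean is monotone. The recursion is a projected form of the complex Langevin equation [11], whose formal justification is discussed in [12]. Sjöstrand and Wang [13] earlier replaced complex measures by positive ones in a rigorous setting.

Section 2 states the problems and Section 3 defines the system. Section 4 proves log-concavity, Section 5 treats keep-out sets, and Section 6 concludes.

## 2 Problem statements and preliminaries

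We write $|\cdot|$ for the Euclidean norm on $\mathbb R^n$ or $\mathbb C^n$, and $G$ for an independent standard Gaussian vector. The product $z^\top b$ involves no conjugation. Unless stated otherwise, $c$ and $C$ are positive absolute constants.

### 2.1 Problem statements

Let $\mathcal Q$ be a finite set of modes, let $\sigma=(\sigma_1,\dots,\sigma_N)\in\mathcal Q^N$ have law $\mu$, and put $m=N|\mathcal Q|\ge2$. Given maps $b_j:\mathcal Q\to\mathbb R^n$, let
$$S=\sum_{j=1}^N b_j(\sigma_j).$$
The *noise threshold* $t^*(\mu)$ is the infimum of those $t>0$ for which $S+\sqrt t\,G$ has a log-concave density, for every $n$ and all maps with $|b_j(q)|\le1$.

An obstacle with compact convex shape $\mathcal O$ and random position $X$ has the probabilistic occupancy function
$$\phi(y)=\mathbb P\{y\in X+\mathcal O\}.$$
Its $\alpha$-probabilistic occupied set, or keep-out set, is $\{y:\phi(y)\ge\alpha\}$.

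**Problem 1.** Bound $t^*(\mu)$ for dependent switching laws, and deduce conditions for convex keep-out sets.

**Problem 2.** Determine the growth of $t^*(\mu)$ with $N$ when $\mu$ is a Markov chain.

### 2.2 Log-concavity

Log-concavity is preserved by affine maps and convolution [14]. In particular, every $t>t^*(\mu)$ has the defining property above.

Let $\psi$ be the density of $S+\sqrt t\,G$, and let $\nu_x(\sigma)\propto\mu(\sigma)e^{-|x-S|^2/2t}$ be the posterior law of the modes. Differentiation gives
$$-\nabla\log\psi(x)=\frac{x-\mathbb E_{\nu_x}S}{t},\qquad -\nabla^2\log\psi(x)=\frac It-\frac{\operatorname{Cov}_{\nu_x}(S)}{t^2}.\tag{1}$$
Hence $t^*(\mu)\le N^2$ for every $\mu$. The next lemma shows that $t^*(\mu)$ is also the threshold for convexity of all keep-out sets.

**Lemma 1 (Log-concavity and keep-out sets).** If $\psi$ is log-concave, then $\phi$ is log-concave and every keep-out set is convex. If $\psi$ is not log-concave, append one coordinate carrying only $\mathcal N(0,t)$ noise. Then some ball-shaped obstacle in $\mathbb R^{n+1}$ has a non-convex keep-out set.

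*Proof.* The first claim holds because $\phi=\psi*1_{\mathcal O}$. For the second, suppose all these sets are convex. Quasiconcavity is preserved by pointwise limits, so shrinking the ball shows that $\psi(x)e^{-y^2/2t}$ is quasiconcave in $(x,y)$. Substitute $y=\lambda+ts/\lambda$, multiply by $e^{\lambda^2/2t}$, and let $\lambda\to\infty$. Then $\psi(x)e^{-s}$ is quasiconcave, so $\{(x,s):s\le\log\psi(x)\}$ is convex. This is a contradiction. ∎

### 2.3 Zero-free switching laws

A *field* is an array $h=(h_j(q))\in\mathbb C^m$. We also regard it as the function $h(\sigma)=\sum_jh_j(\sigma_j)$, and put $\|h\|_\infty=\max_{j,q}|h_j(q)|$. Define
$$Z(h)=\sum_\sigma\mu(\sigma)e^{h(\sigma)},\qquad \mu^h(\sigma)=\frac{\mu(\sigma)e^{h(\sigma)}}{Z(h)}.$$
We write $\mu^h[\cdot]$ for summation against these possibly complex weights. A *pinning* of $\mu$ is its conditional law given a positive-probability value of some coordinates.

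**Definition 1.** For $0<r\le1$, the law $\mu$ is *$r$-zero-free* if $Z(h)\neq0$ whenever $\|\operatorname{Im}h\|_\infty<r$. For $\kappa\ge1$, it is *$\kappa$-non-degenerate* if, for all real fields $g,h$,
$$\sum_j\operatorname{Var}_{\mu^h}\big(g_j(\sigma_j)\big)\le\kappa\operatorname{Var}_{\mu^h}\big(g(\sigma)\big).$$

Zero-freeness is the sector stability of [9], and the following argument comes from [9, 10].

**Lemma 2 (Influences).** Let $\mu$ be $r$-zero-free and put $K=13/r$. Every pinning of $\mu$ is $r$-zero-free. If $\mu(\sigma_j=q)>0$ and $\|\operatorname{Im}h\|_\infty\le r/2$, then every complex field $g$ satisfies
$$\big|\mu^h[g\mid\sigma_j=q]-\mu^h[g]\big|\le K\|g\|_\infty.\tag{2}$$
If $h_0$ is real and $\|h-h_0\|_\infty\le1/(2K)$, then
$$|\mu^h(\sigma_j=q)|\le2\mu^{h_0}(\sigma_j=q).\tag{3}$$

*Proof.* Split $Z=Z_1+Z_0$ according to whether $\sigma_j=q$ or not. A real change of $h_j(q)$ shows that $Z_1+\lambda Z_0\ne0$ on $\{\|\operatorname{Im}h\|_\infty<r\}$ for every $\lambda>0$. Letting $\lambda\to0$, Hurwitz's theorem gives $Z_1\neq0$ there. This proves the claim about pinnings.

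It also shows that $Z_1/Z\notin(-\infty,0]$. Thus $f=\log(Z_1/Z)$ is holomorphic with $|\operatorname{Im}f|<\pi$. On a disc of radius $s$, such a function has derivative at most $2\pi/s$ at the center. Taking $s=r/2$ gives $|\partial_gf(h)|\le K\|g\|_\infty$, which is (2). Integrating from $h_0$ to $h$ gives (3). ∎

## 3 System definition

### 3.1 Obstacle dynamics

Partition the times $0,\dots,\tau-1$ into consecutive holding intervals $T_1,\dots,T_N$. For $k\in T_j$, let
$$x_{k+1}=A_kx_k+B_k(\sigma_j)u_k+F_kw_k.\tag{4}$$
The initial state and inputs $u_k$ are known. The $w_k$ are independent standard Gaussian vectors, independent of $\sigma$. This includes the Markov jump affine systems of [1] whose mode enters only through the input matrix.

Put $\mathcal A_k=A_{\tau-1}\cdots A_{k+1}$. Up to a deterministic vector, $x_\tau$ is the sum of $\sum_j\tilde b_j(\sigma_j)$ and an independent $\mathcal N(0,\Sigma_\tau)$ vector, where
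$$\tilde b_j(q)=\sum_{k\in T_j}\mathcal A_kB_k(q)u_k,\qquad\Sigma_\tau=\sum_{k<\tau}\mathcal A_kF_kF_k^\top\mathcal A_k^\top.$$
We assume $\Sigma_\tau\succ0$, and measure the effect of one switch by
$$R_\tau=\max_{j,q,q'}\big|\Sigma_\tau^{-1/2}\big(\tilde b_j(q)-\tilde b_j(q')\big)\big|.$$

### 3.2 Switching laws

Call a possibly time-varying Markov chain *$\delta$-elliptic*, for $0<\delta\le1$, if its transition matrices satisfy $P_j(a,q)\ge\delta P_j(a',q)$ for all $j,a,a',q$. The initial law is arbitrary.

**Proposition 1 (Zero-free laws).**

(a) A $\delta$-elliptic Markov chain is $(\delta/2)^{3/2}$-zero-free and $2\delta^{-4}$-non-degenerate.

(b) Let $\mu(\sigma)\propto\exp\big(\sum_jU_j(\sigma_j)+\sum_{\{j,l\}}U_{jl}(\sigma_j,\sigma_l)\big)$, with real potentials on a graph of maximum degree $\Delta$. If $\sum_l\max|U_{jl}|\le1/4$ for every $j$, then $\mu$ is $\frac15$-zero-free and $e(\Delta+1)$-non-degenerate.

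(c) A strongly Rayleigh law on $\{0,1\}^N$, meaning one whose generating polynomial is real stable, is $\frac\pi4$-zero-free.

*Proof.* See Appendix A. ∎

Part (b) models weakly interacting maneuvers of several obstacles. Part (c) includes independent maneuver decisions conditioned on their total number.

## 4 Log-concavity of the forward stochastic reach density

**Theorem 1 (Zero-freeness implies log-concavity).** Let $\mu$ be $r$-zero-free.

(a) If $\mu$ is also $\kappa$-non-degenerate, then $t^*(\mu)\le C\kappa r^{-4}\log m$.

(b) In all cases, $t^*(\mu)\le Cr^{-4}\sqrt{m\log m}$.

The proof occupies this section. Rescale so that the noise has variance one and $|b_j(q)|\le R$. Directions orthogonal to all $b_j(q)$ contribute only a Gaussian factor, so we may assume $n\le m$.

For $z\in\mathbb C^n$, define the field $h^z_j(q)=z^\top b_j(q)$ and abbreviate $\mu^{h^z}$ to $\mu^z$. We prove that $\psi$ is log-concave whenever some $\kappa\ge1$ satisfies
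$$\sum_j\operatorname{Var}_{\mu^\theta}(u^\top b_j)\le\kappa\big(|u|^2+\operatorname{Var}_{\mu^\theta}(u^\top S)\big)\quad\text{for all }u,\theta\in\mathbb R^n,\tag{5}$$
$$R^2\le\frac{c\,r^4}{\kappa\log m}.\tag{6}$$
This gives (a) directly. It gives (b) because (5) always holds with $\kappa=\max(1,NR^2)$.

Set
$$K=\frac{13}r,\qquad\rho=(64K^3\kappa)^{-1/2},\qquad\ell=\frac{\rho}{2R},\qquad\varepsilon=2m\,e^{-\ell^2/32}.$$
By (6), $\ell^2\ge K\log m/(256\cdot13^4c)$. Given any absolute constant $C_1$, we can therefore choose $c$ so that
$$KR\le\tfrac18,\qquad\ell\ge4,\qquad\varepsilon\le m^{-C_1K}.\tag{7}$$

### 4.1 The cumulant function on a tube

Let $\Lambda(z)=\log Z(h^z)$ and $D(z)=z+\nabla\Lambda(z)$. Both are holomorphic near the closed convex tube
$$\mathcal T=\{z\in\mathbb C^n:\|\operatorname{Im}h^z\|_\infty\le\rho\}.$$

**Lemma 3 (Derivative bounds).** On $\mathcal T$ we have $|\nabla\Lambda|\le2NR$, $\|\nabla^2\Lambda\|\le m/2$, and $\operatorname{Re}\nabla^2\Lambda\succeq-\frac14I$.

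*Proof.* Index the pairs $(j,q)$ by $a$, write $\mu^h(a)$ for $\mu^h(\sigma_j=q)$, and let $H=\nabla^2\log Z(h)$. This matrix is symmetric, and
$$(Hg)_a=\mu^h(a)\big(\mu^h[g\mid a]-\mu^h[g]\big).$$
Applying (2) to fields with unimodular entries gives
$$\sum_{a'}|H_{aa'}|\le K|\mu^h(a)|.\tag{8}$$
Since $\rho\le1/(2K)$, (3) gives $\sum_a|\mu^z(a)|\le2N$ on $\mathcal T$. Hence $|\nabla\Lambda|\le2NR$ and $\|\nabla^2\Lambda\|\le2KNR^2\le m/2$.

Now let $z=\theta+i\xi\in\mathcal T$ and $u\in\mathbb R^n$. Consider
$$f(\lambda)=u^\top\nabla^2\Lambda(\theta+\lambda\xi)\,u,\qquad|\lambda|\le\lambda_0:=\frac1{2K\rho}.$$
We have $f=g^\top Hg$, where $g_j$ is $u^\top b_j$ minus its mean under $\mu^\theta$. By (8), (3) and (5),
$$|f(\lambda)|\le2K\sum_a\mu^\theta(a)g_a^2\le2K\kappa\big(|u|^2+f(0)\big).$$
The Taylor coefficients of $f$ are real, so only the even ones contribute to $\operatorname{Re}f(i)$. Since $\lambda_0^2=16K\kappa$, Cauchy's estimates give
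$$\operatorname{Re}f(i)\ge f(0)-\frac{4K\kappa}{\lambda_0^2}\big(|u|^2+f(0)\big)\ge-\tfrac14|u|^2,$$
where we used $f(0)\ge0$. ∎

### 4.2 A monotone vector field

Let $\Pi$ be the Euclidean projection onto $\mathcal T$. It is 1-Lipschitz, preserves real parts, and commutes with conjugation. Fix $0<\eta\le1/(2m^2)$ and put
$$\gamma=\sqrt{1-\eta},\qquad\beta=\sqrt{2\eta-\eta^2},\qquad\Theta(z)=\Pi z-\eta D(\Pi z).$$
The matrix $D'$ is symmetric, so its Hermitian part is $\operatorname{Re}D'\succeq\frac34I$. Also $\|D'\|\le m$. Thus, on $\mathcal T$,
$$\|I-\eta D'\|^2\le1-\tfrac32\eta+\eta^2m^2\le\gamma^2,$$
and $\Theta$ is $\gamma$-Lipschitz on $\mathbb C^n$.

For $x\in\mathbb R^n$ and independent standard real Gaussian vectors $\xi_k$, consider the recursion
$$z_{k+1}=\Theta(z_k)+\eta x+i\beta\xi_k.\tag{9}$$
Write $\Phi_k$ for the random map $z_0\mapsto z_k$. It is $\gamma^k$-Lipschitz.

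By contraction, iteration from time $-\infty$ converges in $L^2$ to a stationary solution. Call its mean $\Gamma(x)$. Then $\mathbb Ez_k\to\Gamma(x)$ from every integrable start. Negating the noise conjugates the stationary solution, so $\Gamma(x)$ is real.

**Lemma 4 (Monotonicity).** For all $x,x'\in\mathbb R^n$,
$$(x-x')^\top\big(\Gamma(x)-\Gamma(x')\big)\ge\frac{|x-x'|^2}{2m^2}.$$

*Proof.* Drive the stationary solutions $z_k,z_k'$ for $x,x'$ by the same noise. Put $d_k=z_k-z_k'$ and $v=x-x'$. Then $|d_1-\eta v|^2\le(1-\eta)|d_0|^2$. Taking expectations and using stationarity gives
$$v^\top\mathbb Ed_0\ge\tfrac12\mathbb E|d_0|^2.$$
The expected real part of (9) gives $\mathbb E\operatorname{Re}D(\Pi z_0)=x$, and likewise for $x'$. Therefore $|v|\le m\,\mathbb E|d_0|$. Combining the two inequalities proves the claim. ∎

Define
$$M_k(z)=\big(I-\eta D'(\Pi\Phi_{k-1}(z))\big)\cdots\big(I-\eta D'(\Pi z)\big),\qquad M_0=I.$$
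This is a continuous function of $z$ with $\|M_k\|\le\gamma^k$.

**Lemma 5 (The projection is rarely active).** Fix $y\in\mathbb R^n$, and let $G$ be independent of $\Phi_k$. With probability at least $1-(k+1)\varepsilon$, the open ball of radius $\ell$ about $y+iG$ lies in $\mathcal T$, and $\Phi_k$ is holomorphic on it with Jacobian $M_k$.

*Proof.* Start (9) at $z_0=y+iG$. Each $z_l$ is a Lipschitz function of $(G,\xi_0,\xi_1,\dots)$, with squared constant at most $1+\beta^2/(1-\gamma^2)\le3$. Its imaginary part has mean zero by conjugation symmetry. Gaussian concentration gives
$$\mathbb P\big\{|b_j(q)^\top\operatorname{Im}z_l|>\rho/2\big\}\le2e^{-\ell^2/6}.$$
So, with the stated probability, $\|\operatorname{Im}h^{z_l}\|_\infty\le\rho/2$ for all $0\le l\le k$.

A trajectory starting at distance less than $\ell$ from $z_0$ stays at distance less than $\ell$ from $(z_l)$. Since $R\ell=\rho/2$, it stays in the interior of $\mathcal T$ up to time $k$. There $\Pi$ is the identity. ∎

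### 4.3 An approximate identity for the posterior

Fix $x$, draw $\sigma$ from $\nu_x$, and set
$$\zeta=x-S(\sigma)+iG.$$
By (1), $\mathbb E\zeta=-\nabla\log\psi(x)$. We show that $S-\nabla\Lambda(\Pi\zeta)$ has negligible mean when multiplied by $M_k(\zeta)$.

The first step splits this difference into terms that are each centered over a few modes. It adapts the random-pinning recursion used for spectral independence [15] to complex weights.

**Lemma 6 (Local decomposition).** On $\operatorname{supp}\mu\times\mathcal T$, the function $S(\sigma)-\nabla\Lambda(z)$ is a finite average of functions $\Psi(\sigma,z)$ with the following properties. Each $\Psi$ is holomorphic in $z$ and satisfies $|\Psi|\le m^{3K}$. Each has a set $J$ of at most $2K$ indices such that, for every value of $\sigma_{J^c}$,
$$\sum_{\sigma_J}\mu(\sigma)\,e^{z^\top S(\sigma)}\,\Psi(\sigma,z)=0.\tag{10}$$

*Proof.* Consider a pinning with $d>2K$ unpinned indices, and let $\pi$ be its tilt by $h^z$. Let $g$ be a field on these indices, holomorphic in $z$. Define
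$$(\mathsf Kg)_j(q)=\pi[g\mid\sigma_j=q]-\pi[g],$$
with value zero for impossible $q$. By Lemma 2, $\mathsf K$ has norm at most $K$ for $\|\cdot\|_\infty$. Hence $g'=(I-\mathsf K/d)^{-1}g$ is holomorphic in $z$, and
$$\|g'\|_\infty\le(1-K/d)^{-1}\|g\|_\infty\le e^{2K/d}\|g\|_\infty.$$
Since $\pi[\mathsf Kg']=0$, we have $\pi[g']=\pi[g]$. On the support of the pinning it follows that
$$g(\sigma)-\pi[g]=\frac1d\sum_{j\text{ unpinned}}\big(g'(\sigma)-\pi[g'\mid\sigma_j]\big).$$
In the $j$th summand the term $g'_j$ cancels. For each value of $\sigma_j$, that summand therefore has the form of the left side, with one more index pinned.

Start with a coordinate of $S$ and no pinning, and repeat until at most $2K$ indices remain. This gives an average over the order in which indices are pinned. In each final term, the remaining indices form the set $J$, and (10) is its centering property.

The final fields have norm at most $R\exp\big(2K\sum_{d=2}^N1/d\big)\le RN^{2K}$. By (3), applied to the pinning, each final term is at most $6KRN^{2K}\le N^{2K}$ in modulus. Collecting the $n\le m$ coordinates gives the bound on $\Psi$. ∎

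**Lemma 7 (Contour shift).** Let $F:\mathbb C^n\to\mathbb C^n$ be a random continuous map, independent of $G$, with $|F|\le B$. Let $y,v\in\mathbb R^n$ with $|v|\le1$. Suppose that, with probability at least $1-\varepsilon'$, $F$ is holomorphic on the open ball of radius $\ell$ about $y+iG$. Then
$$\Big|\mathbb EF(y+v+iG)-\mathbb E\big[F(y+iG)\,e^{|v|^2/2-iv^\top G}\big]\Big|\le CB\big(\varepsilon'+e^{-\ell^2/32}\big).$$

*Proof.* Write $v=|v|u$ with $|u|=1$, and $G=G^\perp+gu$ with $G^\perp\perp u$. Consider the event that $F$ is holomorphic on the ball of radius $\ell/2$ about $y+iG^\perp$. It is independent of $g$. It has probability at least $1-\varepsilon'-2e^{-\ell^2/8}$, because it holds whenever the assumed event holds and $|g|\le\ell/2$.

On this event, apply Cauchy's theorem to
$$s\mapsto F(y+iG^\perp+su)\,e^{(s-|v|)^2/2}$$
on the rectangle $0\le\operatorname{Re}s\le|v|$, $|\operatorname{Im}s|\le\ell/4$. Up to a common constant, the integrals along the two full vertical lines are the two expectations over $g$. The horizontal sides and the vertical tails contribute at most $CBe^{-\ell^2/32}$.

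Off the event, both expectations over $g$ are bounded by $e^{1/2}B$. ∎

**Lemma 8 (Approximate identity).** If $\Phi_k$ is independent of $(\sigma,G)$, then
$$\Big|\mathbb E\big[M_k(\zeta)\big(S-\nabla\Lambda(\Pi\zeta)\big)\big]\Big|\le Cm^{3K}(k+1)\gamma^k\varepsilon.$$

*Proof.* It suffices to bound $\mathbb E[M_k(\zeta)\Psi(\sigma,\Pi\zeta)]$ for one term $\Psi$ of Lemma 6. Condition on $\sigma_{J^c}$, and put
$$y=x-\sum_{j\notin J}b_j(\sigma_j),\qquad v=-\sum_{j\in J}b_j(\sigma_j).$$
Then $\zeta=y+v+iG$ and $|v|\le2KR\le1$.

For each value of $\sigma_J$, apply Lemma 7 to $F(z)=M_k(z)\Psi(\sigma,\Pi z)$. We may take $B=\gamma^km^{3K}$ and, by Lemma 5, $\varepsilon'=(k+1)\varepsilon$. Up to an error of the claimed size, the conditional expectation becomes
$$\mathbb E\Big[M_k(z)\sum_{\sigma_J}\nu_x(\sigma_J\mid\sigma_{J^c})\,e^{|v|^2/2-iv^\top G}\,\Psi(\sigma,\Pi z)\Big],\qquad z=y+iG.$$
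As a function of $\sigma_J$, the weight in this sum is proportional to
$$\mu(\sigma)\,e^{-|y+v|^2/2+|v|^2/2-iv^\top G}\ \propto\ \mu(\sigma)\,e^{-z^\top v}\ \propto\ \mu(\sigma)\,e^{z^\top S(\sigma)}.$$
By (10), the sum vanishes when $z\in\mathcal T$. The event $z\notin\mathcal T$ has probability at most $\varepsilon$, and on it the integrand is bounded by $e^{1/2}B$. ∎

### 4.4 Proof of Theorem 1

We first show that, for a suitable $\eta$ independent of $x$,
$$|\Gamma(x)+\nabla\log\psi(x)|\le m^{-20}\qquad\text{for all }x\in\mathbb R^n.\tag{11}$$
Put $a_k=\mathbb E\Phi_k(\zeta)$. Then $a_0=-\nabla\log\psi(x)$ and $a_k\to\Gamma(x)$, so it suffices to bound the increments.

Let $G'=(1-\eta)G+\beta\xi_0$ and $\zeta'=x-S+iG'$. The pair $(\sigma,\zeta')$ has the same law as $(\sigma,\zeta)$. Substitution in (9) gives
$$\Phi_1(\zeta)=\zeta'+\eta\big(S-\nabla\Lambda(\Pi\zeta')\big)+e_0,$$
where
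$$e_0=(1-\eta)(\Pi\zeta-\zeta)+\eta\big(\nabla\Lambda(\Pi\zeta')-\nabla\Lambda(\Pi\zeta)\big).$$
We have $|\Pi\zeta-\zeta|\le|G|\,1_{\{\zeta\notin\mathcal T\}}$ and $\mathbb E|G-G'|^2=2\eta n$. Lemmas 3 and 5 therefore give
$$\mathbb E|e_0|\le\sqrt{m\varepsilon}+(\eta m)^{3/2}.$$

Put $d=\eta(S-\nabla\Lambda(\Pi\zeta))$, so that $|d|\le3\eta NR\le\eta m\le1$. Apply $k$ further independent steps to $\Phi_1(\zeta)$ and use the equality in law. This gives
$$\big|a_{k+1}-\mathbb E\Phi_k(\zeta+d)\big|\le\gamma^k\,\mathbb E|e_0|.$$

Now use Lemma 5 conditionally on $\sigma$, with $y=x-S$. On its event, the Schwarz lemma gives $\|M_k(z)-M_k(\zeta)\|\le2\gamma^k|z-\zeta|/\ell$ throughout the ball. Hence
$$|\Phi_k(\zeta+d)-\Phi_k(\zeta)-M_k(\zeta)d|\le\gamma^k|d|^2.$$
Off that event, the left side is at most $2\gamma^k|d|$. Lemma 8 bounds $\mathbb E[M_k(\zeta)d]$. Altogether,
$$|a_{k+1}-a_k|\le\gamma^k\Big(\sqrt{m\varepsilon}+(\eta m)^{3/2}+(\eta m)^2+C\eta\,m^{3K}(k+1)\varepsilon\Big).$$
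Since $\sum_k\gamma^k\le2/\eta$ and $\sum_k(k+1)\gamma^k\le4/\eta^2$,
$$|\Gamma(x)+\nabla\log\psi(x)|\le C\big(\sqrt\eta\,m^2+\eta^{-1}m^{3K}\sqrt\varepsilon\big).$$
Choose $\eta=m^{-C_0}$ with $C_0$ a large absolute constant, and then choose $C_1$ in (7) large enough. As $m\ge2$ and $K\ge1$, this proves (11).

Finally, let $V=-\log\psi$ and let $u$ be a unit vector. Up to sign, $\partial_u^3V$ is the third central moment of $u^\top S$ under the posterior. Thus $|\partial_u^3V|\le(2NR)^3\le m^3$. For $s>0$, Taylor's formula, (11) and Lemma 4 give
$$s\,\partial_u^2V(x)+\tfrac12s^2m^3\ \ge\ u^\top\big(\nabla V(x+su)-\nabla V(x)\big)\ \ge\ \frac{s}{2m^2}-2m^{-20}.$$
Taking $s=m^{-6}$ yields $\partial_u^2V(x)\ge1/(8m^2)$. Hence $\psi$ is log-concave. ∎

## 5 Probabilistic occupancy functions and occupied sets

### 5.1 Convexity

**Theorem 2 (Convex keep-out sets).** Consider a compact convex obstacle with dynamics (4) and $\Sigma_\tau\succ0$. Its occupancy function at time $\tau$ is log-concave, and its keep-out set is convex for every $\alpha$, under any one of the following conditions:

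(a) the modes form a $\delta$-elliptic Markov chain, and $R_\tau^2\le c\,\delta^{10}/\log m$;

(b) $\mu$ is $r$-zero-free and $\kappa$-non-degenerate, and $R_\tau^2\le c\,r^4/(\kappa\log m)$;

(c) $\mu$ is $r$-zero-free, and $R_\tau^2\le c\,r^4/\sqrt{m\log m}$.

*Proof.* Fix $q_0\in\mathcal Q$ and put $b_j(q)=\Sigma_\tau^{-1/2}(\tilde b_j(q)-\tilde b_j(q_0))$. Then $x_\tau$ is an affine image of $S+G$, and $|b_j(q)|\le R_\tau$. Apply Theorem 1 and Lemma 1, together with Proposition 1(a) for the first case. ∎

**Corollary 1 (Eventual convexity).** Suppose $A_k=A$ and $F_k=F$, the pair $(A,F)$ is controllable, and all eigenvalues of $A$ have modulus one. Suppose the drifts $B_k(q)u_k$ and the lengths of the holding intervals are uniformly bounded. If the switching laws are $r$-zero-free, with $r$ and $\mathcal Q$ independent of $\tau$, then there is a $\tau_0$ such that all keep-out sets of all compact convex obstacles are convex for $\tau\ge\tau_0$.

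*Proof.* Appendix B shows that $R_\tau^2=O(1/\tau)$. Since $m\le\tau|\mathcal Q|$, Theorem 2(c) applies for large $\tau$. ∎

Corollary 1 includes chains of integrators. Its horizon $\tau_0$ depends on neither the obstacle shape nor the risk level.

### 5.2 A dichotomy for Markov switching

**Theorem 3 (Dichotomy).** Fix an irreducible transition matrix $P$ on at least two modes, and an initial law with full support. Let $\mu_N$ be the law of the first $N$ modes. As $N\to\infty$,
$$t^*(\mu_N)=\begin{cases}\Theta(\log N)&\text{if all entries of }P\text{ are positive},\\ \Theta(N^2)&\text{if }P\text{ has a zero entry}.\end{cases}$$
In the first case the implied constants depend only on $P$. In the second, $N^2/16\le t^*(\mu_N)\le N^2$.

*Proof. Positive entries.* The upper bound follows from Theorem 1(a) and Proposition 1(a).

For the lower bound, let $S$ count the visits to one fixed mode. Non-degeneracy gives $\operatorname{Var}S\ge c_PN$ for $N\ge2$. Suppose $X=S+\sqrt t\,G$ has a log-concave density $\psi$. A log-concave density on the line is unimodal and bounded by the reciprocal of its standard deviation [16, Lemma 5.5]. Since $S$ is integer valued,
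$$e^{-2\pi^2t}=|\mathbb Ee^{2\pi iX}|\le\frac1{2\pi}\int|\psi'|=\frac{\max\psi}{\pi}\le\frac1{\pi\sqrt{c_PN}}.$$
Thus $t\ge(4\pi^2)^{-1}\log(\pi^2c_PN)$.

*A zero entry.* We first find two admissible mode sequences $(a_j)$ and $(a_j')$, with $a_j\ne a_j'$, such that at each step at least one of the cross transitions
$$a_j\to a'_{j+1},\qquad a'_j\to a_{j+1}\tag{12}$$
is forbidden.

If all diagonal entries of $P$ are positive, take two constant sequences at modes $a,a'$ with $P(a,a')=0$.

Otherwise, choose $q_0$ with $P(q_0,q_0)=0$. Take a shortest directed cycle $q_0,q_1,\dots$ through $q_0$, indexed periodically, and set $a_j=q_j$ and $a'_j=q_{j+1}$. If $q_{j+1}=q_0$, the second transition in (12) is the forbidden loop. If $q_{j+1}\ne q_0$, the first transition would shorten the cycle, so it is forbidden.

Let $s_j(q)=1_{\{q=a_j'\}}$. For $1\le j<N$, put $\chi_j=1$ if $a'_j\to a_{j+1}$ is forbidden, and $\chi_j=-1$ otherwise. Put $\chi_0=\chi_N=0$ and define
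$$v_j(q)=(\chi_{j-1}-\chi_j)s_j(q)+3\cdot1_{\{q\notin\{a_j,a_j'\}\}}.$$
Then
$$\sum_jv_j(\sigma_j)=\sum_{j<N}\chi_j\big(s_{j+1}(\sigma_{j+1})-s_j(\sigma_j)\big)+3\,\#\{j:\sigma_j\notin\{a_j,a'_j\}\}.$$
For an admissible sequence, a term of the first sum on the right is nonnegative unless one of its two modes lies outside its designated pair. Each such mode affects at most two terms, and each term is at least $-1$. The total is therefore nonnegative, and it vanishes exactly on the sequences $(a_j)$ and $(a'_j)$.

Take
$$b_j(q)=\tfrac14\big(2s_j(q)-1,\,-v_j(q)\big)\in\mathbb R^2,$$
which has norm at most one. The two designated sequences have positive probability and give $S=(\pm N/4,0)$. Every other admissible sequence gives a negative second coordinate.

Choose $x_1$ so that the two designated sequences have equal weight under $\nu_{(x_1,x_2)}$. This choice does not depend on $x_2$. As $x_2\to+\infty$, the posterior concentrates on these two sequences, so the variance of the first coordinate of $S$ tends to $N^2/16$. By (1), log-concavity requires $t\ge N^2/16$. The upper bound also follows from (1). ∎

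Consider an integrator with unit noise, unit-bounded drifts and one switch per step, driven by a chain as in Theorem 3. If every transition is allowed, all keep-out sets are convex after a time independent of the dimension. If one is forbidden, then at every horizon $\tau>16$ some such drifts give a non-convex keep-out set for a ball in $\mathbb R^3$, by Lemma 1.

### 5.3 Limits of the assumptions

**Proposition 2 (Two obstructions).**

(a) There are laws $\mu_N$ on $\{-1,1\}^N$, every real tilt of which is within a factor two of a product law, with $\liminf_N t^*(\mu_N)/N>0$.

(b) There is a planar integrator with independent modes and a mode-dependent noise gain whose state is not log-concave at any horizon $\tau\ge1$.

*Proof.* (a) Let $S=\sum_j\sigma_j$ and $\mu_N\propto1+1_{\{S>0\}}$. Suppose $t^*(\mu_N)=o(N)$ along a subsequence. Log-concavity is preserved under weak limits, so the central limit theorem would make $e^{-x^2/2}(1+1_{\{x>0\}})$ a multiple of a log-concave density. This is impossible because of its jump at zero.

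(b) At each step, let a fair coin choose the noise covariance $\operatorname{diag}(2,1)$ or $\operatorname{diag}(1,2)$. The density at time $\tau$ satisfies
$$\lim_{\lambda\to\infty}\frac{-2\log\psi(\lambda,\lambda s)}{\lambda^2}=\min_{0\le j\le\tau}\Big(\frac1{\tau+j}+\frac{s^2}{2\tau-j}\Big).$$
The minimizer is $j=\tau$ near $s=0$ and $j=0$ for large $s$. At a point $s>0$ where it changes, the derivative jumps downward. The limit is not convex, so $\psi$ is not log-concave. ∎

Thus closeness to independence cannot replace zero-freeness, and a switched noise gain cannot be allowed in general.

## 6 Conclusion and future work

For obstacles with switched drift and Gaussian noise, zero-freeness of the switching law gives convex keep-out sets once each switch is small relative to the accumulated noise. In that regime the keep-out set is a single convex set, and no cover by mode sequences is needed. For irreducible Markov chains started with full support, the zero pattern of the transition matrix decides whether the worst-case noise threshold is logarithmic or quadratic.

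The constants have not been optimized and are too large for direct numerical use. It remains open whether non-degeneracy can be removed from Theorem 1(a). For mode-dependent state matrices and noise gains, a natural next question is the range of risk levels over which convexity survives.

## Appendix

### A. Proof of Proposition 1

The sector arguments in (a) and (b) follow the method of [17].

*Zero-freeness in (a).* Write $P_j(a,q)=k_j(a,q)\,\omega_j(q)$ with $\delta\le k_j\le1$ and $\omega_j\ge0$. Put $\vartheta=\sqrt{\delta/2}$ and $r=\delta\vartheta/2$. For $\|\operatorname{Im}h\|_\infty<r$, define
$$W_N=1,\qquad W_j(a)=\sum_qk_j(a,q)\,y_q,\qquad y_q=\omega_j(q)e^{h_{j+1}(q)}W_{j+1}(q).$$
We show by backward induction that the numbers $W_j(a)$ are nonzero and lie in a sector of opening $2(\vartheta-r)$.

By the induction hypothesis, the nonzero $y_q$ lie in a sector of opening $2\vartheta$. Rotate it to be symmetric about the positive real axis. Then $W_j(a)$ has positive real part. Its slope $\operatorname{Im}/\operatorname{Re}$ is an average of the slopes of the $y_q$, with weights proportional to $k_j(a,q)\operatorname{Re}y_q$.

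Each of these weight vectors dominates $\delta$ times one common probability vector. The slopes of the $W_j(a)$ therefore lie in an interval of length
$$2(1-\delta)\tan\vartheta\le2(1-\delta)\vartheta(1+\vartheta^2)\le2(\vartheta-r).$$
Since $\arctan$ is 1-Lipschitz, the induction is complete. Finally, $Z(h)$ is an average of the nonzero numbers $e^{h_1(a)}W_1(a)$. These lie in a sector of opening $2\vartheta<\pi$, so $Z(h)\ne0$.

*Zero-freeness in (b).* Let $Z_{j,q}$ be the part of $Z$ with $\sigma_j=q$. We prove by induction on $N$ that, for $\|\operatorname{Im}h\|_\infty<1/5$ and each $j$, the $Z_{j,q}$ are nonzero with pairwise angles at most $1$. This implies $Z\neq0$ and
$$\sum_q|\mu^h(\sigma_j=q)|\le1/\cos\tfrac12.$$

Up to a positive factor, $Z_{j,q}=e^{h_j(q)}Z'(h+U^q)$. Here $Z'$ belongs to the model without index $j$, and $U^q_l=U_{jl}(q,\cdot)$ is a real field. By the induction hypothesis, $\log Z'$ changes by at most $\frac12/\cos\frac12<0.6$ along the segment from $h+U^q$ to $h+U^{q'}$. The factors $e^{h_j(q)}$ add at most $0.4$ to the angle, which completes the induction.

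*Non-degeneracy.* Under any real tilt, two conditional laws of $\sigma_j$ given the other modes have pointwise ratio at least $\lambda$. Here $\lambda=\delta^4$ in (a) and $\lambda=e^{-1}$ in (b). Each conditional law thus dominates $\lambda$ times the marginal, so each conditional variance of $g_j$ is at least $\lambda\operatorname{Var}(g_j)$.

If $J$ contains no two interacting indices, its modes are conditionally independent given the others. Hence
$$\operatorname{Var}(g)\ge\mathbb E\operatorname{Var}(g\mid\sigma_{J^c})\ge\lambda\sum_{j\in J}\operatorname{Var}(g_j).$$
The indices split into two such sets in (a), and into $\Delta+1$ such sets in (b). Summing over these sets gives the claims.

*Part (c).* The homogenization of a real stable polynomial with nonnegative coefficients is stable [18, Theorem 4.5]. By homogeneity, it has no zeros when all variables lie in the open right half-plane. Set the homogenizing variable to $1$ and the $j$th variable to $e^{h_j(1)-h_j(0)}$. These lie in that half-plane when $\|\operatorname{Im}h\|_\infty<\pi/4$. ∎

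### B. The bound on $R_\tau$ in Corollary 1

Constants in this appendix depend on the system. For $u\in\mathbb R^n$, each entry of $k\mapsto u^\top A^kF$ is a linear combination of the functions $(k/\tau)^l\lambda^k$, where $0\le l<n$ and $\lambda$ ranges over the distinct eigenvalues of $A$.

These functions are uniformly bounded for $0\le k\le\tau+n$. Their Gram matrix under $\tau^{-1}\sum_{k<\tau}$ converges to a block diagonal matrix whose blocks are Hilbert matrices, and this limit is positive definite. For large $\tau$ it follows that
$$\max_{k\le\tau+n}|u^\top A^kF|^2\le\frac C\tau\sum_{k<\tau}|u^\top A^kF|^2=\frac C\tau\,u^\top\Sigma_\tau u.$$
By controllability, the columns of $F,AF,\dots,A^{n-1}F$ span $\mathbb R^n$. Hence $\|\Sigma_\tau^{-1/2}A^k\|^2\le C'/\tau$ for all $k<\tau$. The bounds on the drifts and holding intervals now give $R_\tau^2=O(1/\tau)$. ∎

## References

1. A. P. Vinod and M. M. K. Oishi, Probabilistic occupancy function and sets using forward stochastic reachability for rigid-body dynamic obstacles, arXiv:1803.07180, 2018.
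2. K.-A. Lee and J. L. Vázquez, Geometrical properties of solutions of the porous medium equation for large times, *Indiana Univ. Math. J.* 52, 2003.
3. G. Brigati and F. Pedrotti, Heat flow, log-concavity, and Lipschitz transport maps, *Electron. Commun. Probab.* 30, 2025.
4. A. M. Odlyzko and L. B. Richmond, On the unimodality of high convolutions of discrete distributions, *Ann. Probab.* 13, 1985.
5. N. Anari, F. Koehler and T.-D. Vuong, Trickle-down in localization schemes and applications, arXiv:2407.16104, 2024.
6. D. Mikulincer and Y. Sohn, Fast mixing in Ising models with a negative spectral outlier via Gaussian approximation, arXiv:2512.22803, 2025.
7. H. Guo, D. A. Spielman and X. Zhang, Subgaussian vector balancing by an Ising model, arXiv:2610.18639, 2026.
8. M. Michelen and J. Sahasrabudhe, Central limit theorems and the geometry of polynomials, arXiv:1908.09020, 2019.
9. Y. Alimohammadi, N. Anari, K. Shiragur and T.-D. Vuong, Fractionally log-concave and sector-stable polynomials: counting planar matchings and more, *STOC*, 2021.
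10. Z. Chen, K. Liu and E. Vigoda, Spectral independence via stability with applications to Holant-type problems, *FOCS*, 2021.
11. G. Parisi, On complex probabilities, *Phys. Lett. B* 131, 1983.
12. G. Aarts, E. Seiler and I.-O. Stamatescu, Complex Langevin method: when can it be trusted?, *Phys. Rev. D* 81, 2010.
13. J. Sjöstrand and W.-M. Wang, Supersymmetric measures and maximum principles in the complex domain. Exponential decay of Green's functions, *Ann. Sci. École Norm. Sup.* 32, 1999.
14. A. Prékopa, On logarithmic concave measures and functions, *Acta Sci. Math. (Szeged)* 34, 1973.
15. N. Anari, K. Liu and S. Oveis Gharan, Spectral independence in high-dimensional expanders and applications to the hardcore model, *FOCS*, 2020.
16. L. Lovász and S. Vempala, The geometry of logconcave functions and sampling algorithms, *Random Structures & Algorithms* 30, 2007.
17. A. Barvinok, *Combinatorics and Complexity of Partition Functions*, Springer, 2016.
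18. J. Borcea, P. Brändén and T. M. Liggett, Negative dependence and the geometry of polynomials, *J. Amer. Math. Soc.* 22, 2009.
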